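# Isotonic Global–Local Regularization: The Cost of Learning Ordered Shrinkage

Claude

*Autonomous unpublished manuscript*

## Abstract

Global–local priors capture sparsity through a chosen law for the local scales, while isotonic empirical Bayes captures decay through ordered Gaussian variances. We determine the cost of learning both from $p$ independent normal observations with known variance.

Suppose first that each mean is drawn independently from its own unknown normal scale mixture, with stochastically decreasing local scales. We show that order-constrained maximization of a censored marginal likelihood attains the minimax regret, up to powers of $\log p$, for every tail profile whose complexity exceeds a multiple of $\sqrt{\log p}$. In particular, let the expected number of scales above $t$ be at most $st^{-q}$, with $0\le q\le2$ and $(\log p)^{3/2}\lesssim s\le p$. Up to powers of $\log p$, the minimax regret is $s^{1/3}$ for $q\ge1$ and $s^{1/(2+q)}$ for $q<1$. The transition occurs at the Cauchy tail of the horseshoe.

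We then drop the prior and compete with all shrinkage weights that decrease along the ordering and increase with the size of the observation. Over unrestricted mean vectors, the minimax regret has exact order $p^{1/3}(\log p)^{5/3}$ as $p\to\infty$. It is attained by a second estimator, an isotonic form of Tweedie's formula.

**Keywords:** empirical Bayes, horseshoe, isotonic regression, marginal likelihood, regret.

## 1 Introduction

Regularization exploits two kinds of structure. The first is decay: coefficients come in a natural order, and later ones tend to matter less. Ridge regression and monotone shrinkage use it by making the shrinkage weight depend on the *position* of a coordinate. The second is sparsity: a few coefficients are much larger than their neighbours. Thresholding and global–local priors (Carvalho, Polson and Scott, 2010) use it by making the weight depend on the *size* of the observation.

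Datta, Polson and Sokolov (2025) propose to unify these ideas by estimating local variances through marginal likelihood under an order constraint. Their prior is Gaussian in each coordinate, so the oracle it imitates is linear and cannot single out an isolated large signal. A horseshoe prior can do so, but its local scales are exchangeable and their law is fixed in advance. This leaves a basic question. Can the whole law of the local scale be learned at every position, from one observation per position and an ordering, and at what cost?

We give three answers.

1. **Marginal likelihood learns ordered global–local priors.** If the local scales are independent and stochastically decreasing, the constrained likelihood estimator is within $C(k\log^9p+\log^{15}p)$ of the Bayes risk. Here $k$ is an explicit functional of the tails, and no moment condition is needed. The factor $k$ is necessary up to logarithms once $k\gtrsim\sqrt{\log p}$ (Theorem 4).
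2. **The horseshoe tail is critical.** Up to logarithms, unknown local laws with Cauchy or lighter tails can be learned at the cube-root rate of ordinary isotonic regression. Heavier tails change the exponent (Corollary 5).
3. **Ordered shrinkage can be learned without a prior.** For every $\theta\in\mathbb R^p$, one estimator comes within $Cp^{1/3}(\log p)^{5/3}$ of the best rule that is monotone in both position and size. This order is exact, including the logarithm (Theorem 8).

Section 2 sets up the model and reviews earlier work. Section 3 connects it to regression. Sections 4 and 5 state the risk bounds with and without a prior, and Section 6 discusses them. The main proofs are in the appendices.

## 2 Global and Local Shrinkage

We observe independent $Y_i\sim N(\theta_i,1)$ for $i=1,\dots,p$, with $p\ge3$. The risk is $R(\hat\theta,\theta)=\mathbb E_\theta\|\hat\theta-\theta\|^2$. We write $\varphi_v$ for the $N(0,v)$ density, $\varphi=\varphi_1$, and
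$$L=32\log p .$$
The letters $C,c$ denote positive universal constants that may change from line to line.

### 2.1 Ordered local scales

**Definition 1 (Ordered global–local priors).** Let $\mathcal H$ be the set of sequences $H=(H_1,\dots,H_p)$ of laws on $[0,\infty)$ such that $H_i(\lambda>t)$ is nonincreasing in $i$ for every $t$. The associated prior is
$$\theta_i\mid\lambda_i\sim N(0,\lambda_i^2),\qquad \lambda_i\sim H_i,\qquad\text{independently over }i .$$

Global scales are absorbed into $H_i$. Point masses give the prior of Datta, Polson and Sokolov. Half-Cauchy laws with scales $\tau_1\ge\dots\ge\tau_p$ give an ordered horseshoe.

The Bayes risk $r(H)$ is at most $p$, whatever the tails. The regret of an estimator is
$$\operatorname{Reg}(\hat\theta,H)=\mathbb E_H\|\hat\theta-\theta\|^2-r(H)=\mathbb E_H\big\|\hat\theta-\mathbb E_H[\theta\mid Y]\big\|^2 .$$

### 2.2 Earlier work

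**Ordered variances.** Deaton (1980) estimated ordered prior variances in polynomial regression. Beran and Dümbgen (1998) and Ma, Foster and Stine (2015) match the best monotone linear rule with total excess risk $O(\sqrt p)$. Beran (2004) combines monotone shrinkage with soft thresholding.

The risk bound of Datta, Polson and Sokolov is conditional on a binning event. Its unconditional form requires $\kappa^2\nu/(R+\nu)\gtrsim\log p$ in their notation. The left side is below $1/16$, so that form does not cover large $p$.

**One unknown prior.** When all coordinates share a light-tailed prior, polylogarithmic total regret is attainable by maximum likelihood (Jiang and Zhang, 2009). Polyanskiy and Wu (2021) and Chen and Wu (2026) give sharp results for compactly supported priors. Stephens (2017) fits a common normal scale mixture, and Zhang (1997) uses Fourier kernels in Tweedie's formula. In our model there are $p$ different priors, with arbitrary tails.

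**Side information.** Ghosh, Ignatiadis, Koehler and Lee (2025) prove fast oracle inequalities for Gaussian working priors that depend on covariates. Those rules are affine in the observation. Luo, Banerjee, Mukherjee and Sun (2023) estimate a nonlinear conditional Tweedie rule by kernel methods. Henzi, Ziegel and Gneiting (2021) estimate stochastically ordered laws that are observed directly. These papers do not determine the minimax regret in either of our problems.

## 3 Regression and Regularization

Consider $y=X\beta+\varepsilon$ with $\varepsilon\sim N(0,\sigma^2I)$ and $\sigma$ known. Let $X=UDW^\top$ have singular values $d_1\ge\dots\ge d_p>0$. Then $Y=U^\top y/\sigma$ follows our model with $\theta=DW^\top\beta/\sigma$, and $\sigma^2\|\hat\theta-\theta\|^2$ is the prediction loss.

Give the rotated coefficients an exchangeable global–local prior, $(W^\top\beta)_i\sim N(0,\sigma^2\tau^2\zeta_i^2)$ with i.i.d. $\zeta_i$. Then $\lambda_i=\tau d_i\zeta_i$ is stochastically decreasing. Thus $\mathcal H$ contains every such prior, for every $\tau$ and every local law.

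Classical methods are more naturally described by their weights.

**Definition 2 (Ordered shrinkage rules).** Let $\mathcal W$ be the class of rules $\hat\theta_i=w_i(|Y_i|)Y_i$ in which each $w_i:(0,\infty)\to[0,1]$ is nondecreasing and $w_1\ge\dots\ge w_p$ pointwise. The oracle risk is
$$R^\circ(\theta)=\inf_{w\in\mathcal W}R(w,\theta).$$

The class contains ridge regression, principal components regression and the $g$-prior. It also contains soft thresholding, hard thresholding and the garotte, with any nondecreasing thresholds.

It contains the posterior mean under $H$ whenever the $H_i$ decrease in the likelihood ratio order, as they do for the ordered horseshoe. Indeed, that rule has $w_i(y)=\mathbb E[\lambda_i^2/(1+\lambda_i^2)\mid |Y_i|=y]$. The likelihood $\varphi_{1+\lambda^2}(y)$ has monotone likelihood ratio, and multiplying by it preserves the likelihood ratio order.

## 4 Risk bounds for isotonic marginal likelihood

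**The estimator.** For a law $G$ on $[0,\infty]$, put
$$f_G(y)=2\int\varphi_{1+\lambda^2}(y)\,G(d\lambda),\qquad F_G(y)=1-\int_0^yf_G ,$$
with $\varphi_\infty=0$. We censor very large observations by setting $X_i=\min(|Y_i|,p)$. The likelihood of $X_i$ is $\bar f_G(x)=f_G(x)$ for $x<p$, and $\bar f_G(p)=F_G(p)$.

Let $\overline{\mathcal H}$ be the set of stochastically decreasing sequences of laws on $[0,\infty]$, and take any measurable choice of
$$\hat H\in\arg\max_{G\in\overline{\mathcal H}}\ \sum_{i=1}^p\log\bar f_{G_i}(X_i). \tag{1}$$
This maximizes a concave function over a compact convex set. The estimator is the fitted posterior mean,
$$\hat\theta_i=Y_i+\frac{f'_{\hat H_i}(Y_i)}{f_{\hat H_i}(Y_i)}\quad\text{if }|Y_i|<p,\qquad \hat\theta_i=Y_i\quad\text{otherwise}. \tag{2}$$
Apart from the censoring, restricting (1) to point masses gives the isotonic estimator of Datta, Polson and Sokolov.

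**Definition 3 (Tail profile and complexity).** For $H\in\mathcal H$ and $t>0$, let
$$N_H(t)=\sum_iH_i(\lambda\ge t),\qquad \Lambda_H(k)=\sum_i\int\min(\lambda^4,\lambda,k)\,H_i(d\lambda).$$
The complexity $k(H)$ is the smallest $k\ge1$ with $\Lambda_H(k)\le k^3$.

The complexity is a nondecreasing functional of the tail profile $N_H$, and $k(H)\le\sqrt p$.

**Theorem 4 (Near-minimax regret for each tail profile).**

(a) For every $H\in\mathcal H$, the estimator (2) satisfies
$$\operatorname{Reg}(\hat\theta,H)\le C\{k(H)L^9+L^{15}\}.$$

(b) There is a universal $C_0$ such that, whenever $k(H)\ge C_0\sqrt L$,
$$\inf_{\check\theta}\ \sup_{G\in\mathcal H:\,N_G\le N_H}\operatorname{Reg}(\check\theta,G)\ge c\,k(H)L^{-3/2}.$$

**Corollary 5 (Transition at the Cauchy tail).** Let $0\le q\le2$ and $C_1L^{3/2}\le s\le p$, where $C_1$ is a large universal constant. Put
$$\mathcal H_q(s)=\{H\in\mathcal H:N_H(t)\le st^{-q}\text{ for all }t>0\},\qquad \alpha=\frac1{2+\min(q,1)} .$$
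Then
$$cs^\alpha L^{-3/2}\le\inf_{\check\theta}\sup_{\mathcal H_q(s)}\operatorname{Reg}(\check\theta,H)\le\sup_{\mathcal H_q(s)}\operatorname{Reg}(\hat\theta,H)\le Cs^\alpha L^{15}.$$

*Proof.* On this class,
$$\Lambda_H(k)=\int_0^14t^3N_H(t)\,dt+\int_1^kN_H(t)\,dt\le2s+sk^{(1-q)_+}\log k .$$
Hence $k(H)\le C(sL)^\alpha$, and Theorem 4(a) gives the upper bound.

For the lower bound, take $H_i=\delta_A$ for $i\le sA^{-q}$ and $H_i=\delta_0$ otherwise. Choose $A=1$ if $q\ge1$ and $A=s^\alpha$ if $q<1$. Then $H\in\mathcal H_q(s)$ and $k(H)\ge cs^\alpha$, so Theorem 4(b) applies. ∎

The estimator uses neither $s$ nor $q$. The ordered horseshoe has $N_H(t)\le t^{-1}\sum_i\tau_i$, so it sits at the critical index $q=1$.

**Remark 6 (Comparison with the Bayes risk).** We have $\min(\lambda^4,\lambda,k)\le2k\lambda^2/(1+\lambda^2)$ and $r(H)\ge\sum_i\mathbb E\{\lambda_i^2/(1+\lambda_i^2)\}$. Therefore $k(H)\le1+\sqrt{2r(H)}$. The risk of (2) is thus $(1+o(1))\,r(H)$ along every sequence in $\mathcal H$ with $r(H)/\log^{18}p\to\infty$.

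## 5 Risk bounds without a prior

We now let $\theta$ be an arbitrary fixed vector. The ordering must then be placed on the rules.

**Remark 7 (Stochastic order is too weak for fixed means).** Given any $\lambda_1,\dots,\lambda_p$, let $H_i$ put mass $\epsilon^{p+1-j}$ at $\lambda_j$ for each $j\le i$, and its remaining mass at a large $M$. Then $H\in\mathcal H$. As $M\to\infty$ and then $\epsilon\to0$, its posterior mean tends to the linear rule with the unordered weights $\lambda_i^2/(1+\lambda_i^2)$. By Lemma 11 with one bit per coordinate, competing with all these rules costs at least $cp$.

**The estimator.** For $1/L\le\eta\le1/16$, put $\Omega=\sqrt{L/\eta}$ and
$$K(x)=\frac{\sin\Omega x}{\pi x}\,e^{-x^2/(2\eta)},\qquad V(y)=\min(y,L/y).$$
Let $\hat a_j(y)=K(y-Y_j)+K(y+Y_j)$ and $\hat b_j=-\hat a_j'$. Split the coordinates using independent fair coins $\epsilon_j\in\{0,1\}$.

A *terminal segment* is a set $\{j,\dots,p\}$, possibly empty. Let $\hat U(y,t)$ be the smallest terminal segment $U$ that minimizes
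$$\sum_{j\in U}\epsilon_j\{t\hat a_j(y)-\hat b_j(y)\}.$$
For coordinates with $\epsilon_i=0$, set
$$\hat g_i(y)=\mathbf 1\{y<p\}\int_0^{V(y)}\mathbf 1\{i\in\hat U(y,t)\}\,dt,\qquad \tilde\theta_i=Y_i-\operatorname{sgn}(Y_i)\,\hat g_i(|Y_i|). \tag{3}$$
For the other coordinates, exchange the two halves.

If the $\hat a_j$ were positive, (3) would be a clipped weighted isotonic regression of the Tweedie corrections $\hat b_j/\hat a_j$, run separately at each $y$. The level-set form remains meaningful when the weights have either sign. Averaging over the coins removes the randomization and cannot increase the risk.

**Theorem 8 (Exact order of the regret against $\mathcal W$).**

(a) With $\eta=1/16$, for every $\theta\in\mathbb R^p$,
$$R(\tilde\theta,\theta)\le R^\circ(\theta)+Cp^{1/3}L^{5/3}.$$

(b) With $\eta=1/L$, for every $\theta\in\mathbb R^p$,
$$R(\tilde\theta,\theta)\le R^\circ(\theta)+C\{R^\circ(\theta)^{1/3}L^{10/3}+L^{9/2}\}.$$

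(c) For all sufficiently large $p$,
$$\inf_{\check\theta}\sup_{\theta\in\mathbb R^p}\{R(\check\theta,\theta)-R^\circ(\theta)\}\ge cp^{1/3}L^{5/3}.$$

**Corollary 9 (Simultaneous adaptation).** Take $\eta=1/L$. If $\theta_i=0$ for $i>s$, then
$$R(\tilde\theta,\theta)\le s+C(s^{1/3}L^{10/3}+L^{9/2}).$$
As $p\to\infty$, the same estimator is asymptotically minimax, with the exact constant, over each of the following:

- the ellipsoid $\sum_ii^{2\beta}\theta_i^2\le Qp$, for any fixed $\beta,Q>0$;
- the $s$-sparse vectors with unknown support, when $s/p\to0$ and $s/\log^5p\to\infty$.

*Proof.* Projection on the first $s$ coordinates lies in $\mathcal W$. So do Pinsker's (1980) weights and soft thresholding, which are asymptotically minimax over the two classes respectively (for the latter, see Donoho, Johnstone, Hoch and Stern, 1992). The minimax risks have orders $p^{1/(2\beta+1)}$ and $s\log(p/s)$, and both dominate $L^5$. Now apply Theorem 8(b). ∎

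The first bound covers the sparse ordered class of Datta, Polson and Sokolov. It has leading constant one, and it needs no binning event or bound on the signal.

## 6 Discussion

The choice between ordered variances and heavy-tailed local scales need not be made in advance. If the scales are stochastically ordered, marginal likelihood can learn their laws well enough to approach the Bayes risk. If the means are arbitrary, the best rule that is monotone in position and size can still be matched.

The transition in Corollary 5 has a simple source. Prior mass at a large scale $A$ contributes density of order $1/A$ to moderate observations. As the index grows, this mass can move toward zero, and it may or may not pause at an intermediate scale. Against so thin a background, a small pause changes the Bayes rule appreciably. There is room for about $\{AN_H(A)\}^{1/3}$ such pauses, and this number grows with $A$ when the tail is heavier than Cauchy.

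Several questions remain. The logarithmic powers in Theorem 4 are not optimized, and we have not studied numerical performance. We do not know whether a likelihood estimator can achieve Theorem 8. Unknown noise variance and coverage of the fitted posterior are not treated.

## Appendix A. Two lemmas used in both proofs

**Lemma 10 (Kernel).** For $j=0,1$,
$$|K^{(j)}(x)|\le\frac{C\Omega^{j+1}}{1+\Omega|x|}\,e^{-x^2/(4\eta)},\qquad \|K^{(j)}*\varphi-\varphi^{(j)}\|_\infty\le Cp^{-4}.$$

*Proof.* The first bound follows by differentiation, using $\eta^{-1/2}\le\Omega$.

The Fourier transform of $K$ at $\nu$ is $\mathbb P(|\nu+Z/\sqrt\eta|\le\Omega)$, where $Z\sim N(0,1)$. It lies in $[0,1]$, and it is within $e^{-L/8}=p^{-4}$ of one for $|\nu|\le\Omega/2$. Also $\int_{|\nu|>\Omega/2}|\nu|^je^{-\nu^2/2}d\nu\le Cp^{-4}$. Fourier inversion gives the second bound. ∎

The next lemma is a form of Assouad's method.

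**Lemma 11 (Regret lower bound).** Consider product priors indexed by $\{0,1\}^M$. Attach to bit $b$ a set of coordinates $I_b$ and a Borel set $J_b\subset\mathbb R$, with the rectangles $I_b\times J_b$ disjoint. Suppose that flipping $b$ changes only the priors in $I_b$. Suppose also that, for every such flip, the marginal densities $f_i^0,f_i^1$ of $Y_i$ and the posterior means $\delta_i^0,\delta_i^1$ satisfy
$$\sum_{i\in I_b}\chi^2(f_i^1\,\|\,f_i^0)\le\frac14,\qquad \sum_{i\in I_b}\int_{J_b}(\delta_i^1-\delta_i^0)^2\min(f_i^0,f_i^1)\ge\gamma .$$
Then the regret of any estimator, averaged over the priors, is at least $M\gamma/8$.

*Proof.* Fix a flip and $i\in I_b$. By Pinsker's inequality, the two laws of $(Y_j)_{j\ne i}$ are within $1/2$ in total variation. Moreover $\frac12\{(x-\delta^0)^2+(x-\delta^1)^2\}\ge\frac14(\delta^1-\delta^0)^2$ for every $x$.

The regret of coordinate $i$ on $\{Y_i\in J_b\}$, averaged over the two priors, is therefore at least $\frac18\int_{J_b}(\delta_i^1-\delta_i^0)^2\min(f_i^0,f_i^1)$. Sum over $i$ and $b$. ∎

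## Appendix B. Proof of Theorem 4

### Proof outline

Stochastic order does not make the marginal densities monotone in $i$. It does make their tail probabilities monotone, and these control the increments of the densities. This yields partitions of $\overline{\mathcal H}$ whose cells are small near the truth. Chaining then bounds the Hellinger error, and we convert that bound into regret.

The basic inequality for convex likelihood classes is from van de Geer (2000). The passage from Hellinger error to regret through a density floor follows the strategy of Jiang and Zhang (2009).

### Auxiliary lemmas

Fix the true $H$, and write $k=k(H)$, $\rho=p^{-3}$ and $\sigma_\lambda=\sqrt{1+\lambda^2}$. Let $\mu$ be Lebesgue measure on $[0,p)$ plus a unit atom at $p$. For $G\in\overline{\mathcal H}$, put
$$h_i^2=\int\big(\bar f_{G_i}^{1/2}-\bar f_{H_i}^{1/2}\big)^2d\mu,\qquad D(G)=\sum_ih_i^2 .$$
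For a single law $G$, define
$$m_G(y)=\frac{F_G(y)-F_{\delta_0}(y)}y=2\int_1^\infty\varphi(y/t)\,G(\sigma_\lambda>t)\,\frac{dt}{t^2}\in[0,1].$$
For two laws, let
$$d_y(G,\tilde G)=|m_G-m_{\tilde G}|(y)+L^{-1}|f_G-f_{\tilde G}|(y)+L^{-3/2}|f'_G-f'_{\tilde G}|(y).$$

**Lemma 12 (Partitions).** For $1\le n\le2p$, the set $\overline{\mathcal H}$ has a partition into at most $\exp(CnL^6)$ cells such that any $G,\tilde G$ in one cell satisfy
$$d_y(G_i,\tilde G_i)\le C\,\frac{m_{G_i}(y)+\rho}n\qquad(i\le p,\ 0\le y\le p).$$

*Proof.* *Single laws.* For $y\ge0$, the entire function $f_G$ is bounded by $C$ on the complex disc with centre $y$ and radius $(1+y)/4$. The concentric intervals of half that radius cover $[0,p]$ using $CL$ centres. At each centre, keep $CL$ rescaled Taylor coefficients and round them to accuracy $p^{-C}$.

This sorts all laws into $\exp(CL^3)$ *types*, within each of which $f$ and $f'$ vary by at most $p^{-4}/3$ on $[0,p]$. Since $m_G(y)=y^{-1}\int_0^y(f_{\delta_0}-f_G)$, two laws of one type have $d_y\le p^{-4}$.

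*Ordered pairs.* For $a\le i$, put $\delta(t)=G_a(\sigma_\lambda>t)-G_i(\sigma_\lambda>t)\ge0$ and $z=y/t$. Then
$$m_{G_a}-m_{G_i}=2\int_1^\infty\varphi(z)\delta(t)\frac{dt}{t^2},\qquad f_{G_a}-f_{G_i}=2\int_1^\infty(z^2-1)\varphi(z)\delta(t)\frac{dt}{t^2},$$
$$f'_{G_a}-f'_{G_i}=2\int_1^\infty(3z-z^3)\varphi(z)\delta(t)\frac{dt}{t^3}.$$
Splitting the integrals at $z^2=L$ gives
$$d_y(G_a,G_i)\le C\{m_{G_a}(y)-m_{G_i}(y)+p^{-8}\}. \tag{4}$$

*Runs.* Define $y_r\ge0$ by $y_r^2=(1+1/L)^r-1$ for $0\le r\le CL^2$, so that these points pass $p$. Cut the index set wherever $\lfloor n\log(m_{G_i}(y_r)+\rho)\rfloor$ changes for some $r$. Each of these integers is monotone in $i$ and takes at most $CnL$ values. There are therefore at most $CnL^3$ runs.

Let $i$ lie in a run that starts at $a$, and let $y_r\le y\le y_{r+1}$. The function $m_{G_a}-m_{G_i}$ is nonincreasing in $y$, so
$$(m_{G_a}-m_{G_i})(y)\le2\{m_{G_i}(y_r)+\rho\}/n .$$
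If $y_r^2/t^2\le L$, then $\varphi(y_r/t)\le e\,\varphi(y/t)$. Hence $m_{G_i}(y_r)\le e\,m_{G_i}(y)+\rho$. With (4), this gives
$$d_y(G_a,G_i)\le C\{m_{G_i}(y)+\rho\}/n. \tag{5}$$

*Cells.* Put two sequences in the same cell if they have the same runs and the same type at the start of each run. There are at most $\exp(CnL^6)$ cells. Within a cell, (5) shows that $m_{\tilde G_i}\le m_{\tilde G_a}\le m_{G_a}+\rho\le C(m_{G_i}+\rho)$. Apply (5) to both sequences and use the triangle inequality. ∎

Define $e_i(y)=\{m_{G_i}(y)+\rho\}/n$ for $y<p$, and $e_i(p)=p\{m_{G_i}(p)+\rho\}/n$. By Lemma 12, the $i$th likelihood oscillates by at most $CLe_i$ on the cell of $G$.

**Lemma 13 (Size of a cell).** For $k\le n\le2p$ and every $G\in\overline{\mathcal H}$,
$$\sum_i\int\min\big(\bar f_{H_i},\,e_i^2/\bar f_{H_i}\big)\,d\mu\le CL\,\frac{k^2+D(G)}n .$$

*Proof.* Fix a coordinate and drop its index. Write $f=f_H$ and $\nu(e)=\int\min(\bar f_H,e^2/\bar f_H)\,d\mu$. For nonnegative functions, $\nu(e)\le\int e\,d\mu$ and $\nu(e+\tilde e)\le2\nu(e)+2\nu(\tilde e)$. We will show that
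$$\nu(e)\le CL\Big\{\frac1{n^2}\int\min(\lambda^4,\lambda,n)\,dH+\frac{h^2+1/p}n\Big\}. \tag{6}$$
The lemma follows by summing, because $\Lambda_H(n)/n\le\Lambda_H(k)/k\le k^2$.

On $[0,p)$ we use $m_G\le m_H+|F_G-F_H|/y$. The term $\rho/n$ contributes at most $p^{-2}/n$.

*The term $m_H/n$.* The two formulas for $m$ give
$$m_{\delta_\lambda}(y)\le C\varphi(y/\sigma_\lambda)\min(\lambda^2,1,1/y).$$
Consequently
$$\int_0^p\frac{m_{\delta_\lambda}^2}{f_{\delta_\lambda}}\le C\min(\lambda^4,\lambda),\qquad\int_0^pm_{\delta_\lambda}\le CL .$$
Split $m_H=\int m_{\delta_\lambda}dH$ at $\lambda=n$. By Cauchy–Schwarz, the lower part contributes at most $Cn^{-2}\int_{\lambda\le n}\min(\lambda^4,\lambda)\,dH$. The upper part contributes at most $CLH(\lambda>n)/n$.

*The term $|F_G-F_H|/(ny)$.* The square roots of the two probabilities of any event differ by at most $h$. Therefore
$$|F_G-F_H|\le2h\sqrt{\min(F_H,1-F_H)}+h^2 .$$
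The range $y\le p^{-3}$ contributes at most $p^{-3}$, since $f\le1$. On the remaining range, the summand $h^2$ contributes at most $CLh^2/n$.

For $y\le1$ we have $1-F_H(y)\le2yf(y)$, so the first summand contributes at most $CLh^2/n^2$. For $y\ge1$ we have $F_H(y)\le Cnf(y)+H(\lambda>n)$. The two resulting terms contribute at most $Ch^2/n$ and $CL\{h^2+H(\lambda>n)\}/n$.

*The atom.* Here $e(p)\le\{2F_H(p)+2h^2+p^{-2}\}/n$. Its contribution is at most $C\{F_H(p)/n^2+(h^2+p^{-2})/n\}$. Since $F_H(p)\le H(\lambda>1)+2p^{-2}$, we obtain (6). ∎

For a sequence of functions $\phi=(\phi_i)$, write
$$Z(\phi)=\sum_i\{\phi_i(X_i)-\mathbb E\phi_i(X_i)\},\qquad\|\phi\|^2=\sum_i\mathbb E\phi_i(X_i)^2 .$$
We need a one-sided form of chaining with brackets (Ossiander, 1987).

**Lemma 14 (Chaining).** Consider a class of sequences with $|\phi_i|\le1$, each $\phi_i$ continuous on $[0,p)$. Let $\mathcal P_0,\dots,\mathcal P_J$ be nested partitions of the class with $|\mathcal P_j|\le\exp(2^j\ell)$, where $\ell\ge L$ and $2^J\ell\ge p$. Let $\Delta_j$ be the pointwise oscillation over the cell of $\phi$ in $\mathcal P_j$. With probability at least $1-2e^{-L}$, every $\phi$ satisfies
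$$Z(\phi)\le C\Big\{\ell+\sqrt\ell\,\|\phi\|+\sum_{j=0}^J\sqrt{2^j\ell}\,\|\Delta_j\|\Big\}.$$

*Proof.* Let $u_j$ be the pointwise supremum over the cell, which is measurable by lower semicontinuity. Then
$$Z(\phi)\le Z(u_0)-\sum_{j=1}^JZ(u_{j-1}-u_j)+\sqrt p\,\|\Delta_J\| .$$
Bernstein's inequality gives $Z(u_0)\le\sqrt{2x}\,\|u_0\|+2x$ outside probability $e^{-x}$.

For nonnegative $v$, the inequality $e^{-t}\le1-t+t^2/2$ for $t\ge0$ gives $-Z(v)\le\sqrt{2x}\,\|v\|$ outside probability $e^{-x}$. Apply this to $v=u_{j-1}-u_j$, which lies between $0$ and $\Delta_{j-1}$.

Take $x=2^{j+1}\ell$ at level $j$ and use a union bound over the cells. Finally, $\|u_0\|\le\|\phi\|+\|\Delta_0\|$. ∎

**Lemma 15 (Regularized corrections).** Let $g_G=-f_G'/\max(f_G,\rho)$. Then $0\le g_G\le V\le\sqrt L$ on $(0,\infty)$. With $u=f_G-f_{\tilde G}$ and $v=\max(f_G,f_{\tilde G},\rho)$,
$$|g_G-g_{\tilde G}|\le\frac{|u'|+\sqrt L\,|u|}v. \tag{7}$$
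Moreover, for every $G\in\overline{\mathcal H}$ and every $i$,
$$\int_0^p(g_{G_i}-g_{H_i})^2f_{H_i}\le CL^3(h_i^2+p^{-2}). \tag{8}$$

*Proof.* With $z=y/\sigma_\lambda$, Jensen's inequality under the posterior of $\lambda$ gives
$$-yf_G'/f_G=\mathbb E[z^2\mid y]\le2\log\mathbb E[e^{z^2/2}\mid y]\le2\log(1/f_G). \tag{9}$$
Also $0\le-f_G'/f_G\le y$. Since $x\log(1/x)$ increases on $(0,\rho]$, we obtain $g_G\le V$.

For (7), assume $f_G\ge f_{\tilde G}$ and write
$$g_G-g_{\tilde G}=-u'/v+g_{\tilde G}\{\max(f_{\tilde G},\rho)/v-1\}.$$

For (8), take the pair $G_i,H_i$ and use Lemma 10 with $\eta=1/L$. Both densities are location mixtures of $\varphi$ with mass at most two. For $0\le y\le p-1$,
$$|u'(y)|\le\int_{-1}^1|K'(x)|\,|u(y-x)|\,dx+Cp^{-4}.$$
The function $\log v$ is $\sqrt L$-Lipschitz, and $\int|K'(x)|e^{\sqrt L|x|/2}dx\le CL^{3/2}$. Young's inequality therefore gives
$$\int_0^{p-1}\frac{u'^2}v\le CL^3\int_{-p}^p\frac{u^2}v+Cp^{-4}\le CL^3h_i^2+Cp^{-4}.$$
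Combine this with (7). On $[p-1,p]$, use $V\le CL/p$. ∎

### Proof of part (a)

**Step 1: Hellinger error.** First-order optimality in (1) says that
$$\sum_i\bar f_{G_i}(X_i)/\bar f_{\hat H_i}(X_i)\le p\qquad\text{for all }G\in\overline{\mathcal H}. \tag{10}$$
Put $\phi_i^G=(\bar f_{G_i}-\bar f_{H_i})/(\bar f_{G_i}+\bar f_{H_i})$. Since $(1-x)/(1+x)\ge(1-x)/2$, taking $G=H$ in (10) gives $\sum_i\phi_i^{\hat H}(X_i)\ge0$.

For fixed $G$,
$$\mathbb E\phi_i^G=-\frac12\int\frac{(\bar f_{G_i}-\bar f_{H_i})^2}{\bar f_{G_i}+\bar f_{H_i}}\,d\mu\le-\frac{h_i^2}2,\qquad\|\phi^G\|^2\le2D(G).$$
Thus $\hat D=D(\hat H)$ satisfies $\hat D\le2Z(\phi^{\hat H})$.

Use Lemma 12 at resolutions $n_j=2^jk$, stopping when $n_J\ge p$, and pass to common refinements. Lemma 14 then applies with $\ell=CkL^6$ and $J\le CL$. The oscillation of $\phi_i$ is at most $C\min(1,Le_i/\bar f_{H_i})$, so Lemma 13 gives $\|\Delta_j\|^2\le CL^3\{k^2+D(G)\}/n_j$. Outside probability $2e^{-L}$,
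$$\hat D\le C\Big\{kL^6+\sqrt{kL^6\hat D}+L^{11/2}\big(k+\sqrt{\hat D}\big)\Big\}.$$
It follows that
$$\hat D\le C(kL^6+L^{11}). \tag{11}$$

**Step 2: The floor has negligible cost.** In (10), let every $G_i$ be the point mass with $\sigma_\lambda=p$. This shows that $f_{\hat H_i}(X_i)\ge2\varphi(1)p^{-2}\ge\rho$ whenever $X_i<p$. So the correction used in (2) is exactly $g_{\hat H_i}(X_i)\mathbf 1\{X_i<p\}$.

Replace the true correction $-f'_{H_i}/f_{H_i}$ by $g_{H_i}\mathbf 1\{y<p\}$. By (9) and $\mathbb Ez^4=3$, the mean squared change is at most $p\rho L+3p^{-2}$ per coordinate. Hence
$$\operatorname{Reg}(\hat\theta,H)\le C+2\,\mathbb E\sum_i\psi_i^{\hat H}(X_i),\qquad\psi_i^G=(g_{G_i}-g_{H_i})^2\,\mathbf 1\{y<p\}\in[0,L].$$

**Step 3: Loss at the observed points.** Let $\bar\psi$ be the supremum of $\psi$ over a cell of $\mathcal P_0$. We have $\mathbb Ee^{\bar\psi_i/L}\le e^{2\mathbb E\bar\psi_i/L}$. Outside probability $e^{-\ell}$, all cells therefore satisfy
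$$\sum_i\bar\psi_i(X_i)\le2\sum_i\mathbb E\bar\psi_i+2L\ell .$$

Fix any $G$ in the cell. By (7) and Lemma 12, the $i$th correction varies over the cell by at most $\min(\sqrt L,\,CL^{3/2}e_i/f_{G_i})$. The set $\{f_{G_i}<f_{H_i}/2\}\cap[0,p)$ has probability at most $Ch_i^2$. On its complement we use Lemma 13 with $n=k$. Together with (8), this gives
$$\sum_i\mathbb E\bar\psi_i\le CL^3\{D(G)+1\}+CL^4\{k+D(G)/k\}.$$
Take $G=\hat H$ and insert (11). The result is at most $C(kL^9+L^{15})$. The exceptional events contribute at most $3pLe^{-L}\le C$. ∎

### Proof of part (b)

Since $k>1$, we have $\Lambda_H(k)=k^3$. Group the values of $\min(\lambda,k)$ above $1/p$ into at most $CL$ dyadic ranges. We find $A\le k$ such that $n=\lfloor N_H(A)\rfloor$ satisfies
$$n\min(A^4,A)\ge ck^3/L,\qquad n\ge ck^2/L .$$
By taking $C_0$ large, we may assume that $n$ and $p$ are large.

We use priors with $\lambda_i\le A$ for $i\le n$ and $\lambda_i=0$ afterwards, so that $N_G\le N_H$. The first coordinates form $B$ blocks of length $\lfloor n/B\rfloor$, and all others have $\lambda_i=0$. Block $b$ carries one bit $\omega_b$. Let $c_0$ be a small constant.

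**Case 1: $A\le4\sqrt L$.** Put $a=\min(A,1)$ and $B=\lfloor(na^4)^{1/3}\rfloor\ge ck/\sqrt L$. In block $b$, take
$$\lambda^2=a^2\Big(1-\frac{b-c_0\omega_b}{2B}\Big).$$
These variances are ordered. With $J_b=\mathbb R$, both sums in Lemma 11 have order $c_0^2na^4/B^3\asymp c_0^2$. The regret is at least $cB$.

**Case 2: $A>4\sqrt L$.** Put $r=\sqrt{(1+A^2)/L}$, $B=\lceil(nr)^{1/3}\rceil$ and $\beta=c_0/B$. Since $r^2\le Cn$, we have $r\le CB$ and $ck/\sqrt L\le B\le n$.

In block $b$, put mass $\pi_b=\frac12-\frac b{4B}$ at $A$, mass $\beta\omega_b$ at $\sqrt{L-1}$, and the rest at zero. These laws are stochastically decreasing if $c_0\le1/4$. The two marginal densities are
$$f^0=(1-\pi_b)\varphi+\pi_b\varphi_{1+A^2},\qquad f^1=f^0(1+\beta u),\qquad u=(\varphi_L-\varphi)/f^0 .$$
Because $\varphi_L/\varphi_{1+A^2}\le r$, we have $\chi^2(f^1\|f^0)\le C\beta^2r$.

On $J_b=[\sqrt L,2\sqrt L]$, both $\varphi$ and $\varphi'$ are $O(p^{-15})$. Up to negligible errors in value and derivative,
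$$u(y)=\frac r{\pi_b}\exp\Big\{-\frac{(1-r^{-2})y^2}{2L}\Big\}.$$
Thus $u\asymp r$, $|u'|\asymp r/\sqrt L$ and $f^0\asymp1/(r\sqrt L)$ on $J_b$.

By Tweedie's formula, $\delta^1-\delta^0=\beta u'/(1+\beta u)$. Since $\beta r\le C$, the separation per coordinate is at least $c\beta^2r/L$. Finally, $\lfloor n/B\rfloor\beta^2r\asymp c_0^2$. Lemma 11 gives regret at least $cB/L\ge ckL^{-3/2}$. ∎

## Appendix C. Proof of Theorem 8

### Proof outline

We first show that the oracle rule obeys moment bounds that hold for every $\theta$. These replace tail assumptions on the means. We then reduce the regret to a family of random walk problems, one for each level set, and integrate. The lower bound hides band-limited perturbations at order $\log p$ different scales.

### Auxiliary lemmas

Let $a_i(y)=\varphi(y-\theta_i)+\varphi(y+\theta_i)$, $b_i=-a_i'$ and $z_i=\big|y-|\theta_i|\big|$. A rule $Y_i-\operatorname{sgn}(Y_i)g_i(|Y_i|)$ has risk
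$$p+\int_0^\infty Q_y(g)\,dy,\qquad Q_y(g)=\sum_i(a_ig_i^2-2b_ig_i). \tag{12}$$
Rules in $\mathcal W$ have $g_i=y\kappa_i$, where $\kappa_i=1-w_i$ decreases in $y$ and increases in $i$. By Helly's selection theorem and dominated convergence, the infimum defining $R^\circ(\theta)$ is attained.

**Lemma 16 (The oracle is self-normalizing).** Let $w$ attain $R^\circ(\theta)$ and put $u_i=y^2\kappa_i$. Then
$$\sum_i\mathbb Ee^{u_i(|Y_i|)/4}\le5p,\qquad\sum_i\mathbb Ew_i(|Y_i|)\le CR^\circ(\theta).$$

*Proof.* For $m\ge1$, let each $\kappa_i(y)$ evolve by $\partial_t\kappa=-(y^2\kappa)^m$. The solution increases with its initial value and decreases with $y$, so the rule stays in $\mathcal W$. The derivative of (12) at $t=0$ is therefore nonnegative. With $M_m=\sum_i\int a_iu_i^m$, this says
$$M_{m+1}\le\sum_i\int b_iy^{2m+1}\kappa_i^m .$$
Integration by parts gives $\int_0^xb_iy^{2m+1}\le(2m+1)\int_0^xa_iy^{2m}$ for every $x\le\infty$. The nonincreasing function $\kappa_i^m$ is a mixture of indicators of such intervals. Hence $M_{m+1}\le(2m+1)M_m$.

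Since $M_1^2\le pM_2\le3pM_1$, we get $M_m\le3p\,(2m-1)!!$. Summing the exponential series proves the first bound.

For the second bound, use the perturbation $(w_i-t/y^2)_+$, which also stays in $\mathcal W$. Note that $ya_i-b_i=a_i\theta_i\tanh(\theta_iy)\ge0$. Differentiating (12) at $t=0$ gives
$$\sum_i\mathbb Ew_i\le\sum_i\mathbb E\frac{\theta_i\tanh(\theta_i|Y_i|)}{|Y_i|}\le4\sum_i\min(\theta_i^2,1).$$
For the last step, each term is at most $\theta_i^2$, and also at most $2+\theta_i^2\,\mathbb P(|Y_i|\le|\theta_i|/2)\le4$.

Finally, suppose $\theta_i\ge0$; the other sign is symmetric. On $\{Y_i\le\theta_i-1\}$, any weight in $[0,1]$ makes an error of at least $\min(\theta_i,1)$. So $R^\circ(\theta)\ge c\sum_i\min(\theta_i^2,1)$. ∎

Let $g$ be the oracle correction, and put $g_i^\circ=\min(g_i,V)\mathbf 1\{y<p\}$. It differs from $g_i$ only where $u_i>L$ or $y\ge p$. Since $g_i^2\le u_i$ and $g_i=u_i/y$, Lemma 16 gives $\sum_i\mathbb E(g_i-g_i^\circ)^2\le C/p$. As $R^\circ\le p$, the rule $g^\circ$ has risk at most $R^\circ+C$. The same lemma gives
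$$\sum_i\int a_i\{1+(yg_i^\circ)^2\}^4\le Cp,\qquad\sum_i\int a_i(1-g_i^\circ/y)\le C(R^\circ+1). \tag{13}$$

Now fix $y<p$ and $0<t<V$. For a vector $x$, write $x(U)=\sum_{i\in U}x_i$. Let $g^*$ be the nondecreasing isotonic regression of $b_i/a_i$ with weights $a_i$, clipped to $[0,V]$. Put
$$U_t=\{i:g_i^*>t\},\qquad c_i=ta_i-b_i,\qquad\hat c_i=t\hat a_i-\hat b_i,$$
$$\xi_i=(1-2\epsilon_i)c_i-2(2\epsilon_i\hat c_i-\mathbb E\hat c_i).$$
The $\xi_i$ are independent and centred. Lemma 10 and the bound $\varphi(z-x)e^{-x^2/(2\eta)}\le\varphi(z)e^{\eta z^2/2}$ give
$$|\xi_i|\le C\Omega^2,\qquad\mathbb E\xi_i^2\le C\Omega^3e^{\eta z_i^2/2}a_i,\qquad|\mathbb E\hat c_i-c_i|\le C\sqrt L\,p^{-4}. \tag{14}$$

For a set of indices $I$, define
$$\Gamma_I(y)=2\int_0^V\mathbb E\max_U\Big\{\xi(I\cap U)-\xi(I\cap U_t)-\sum_{I\cap(U\triangle U_t)}a_i|t-g_i^*|\Big\}dt-\sum_Ia_i(g_i^\circ-g_i^*)^2,$$
where $U$ ranges over terminal segments.

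**Lemma 17 (Reduction to random walks).** For any partition of the indices, which may depend measurably on $y$,
$$R(\tilde\theta,\theta)-R^\circ(\theta)\le C+\int_0^p\sum_I\Gamma_I(y)\,dy. \tag{15}$$
Every $I$ satisfies
$$\Gamma_I\le CV\sup_t\Big(\sum_I\mathbb E\xi_i^2\Big)^{1/2}. \tag{16}$$
Suppose that $\mathbb E\xi_i^2\le\varrho a_i$ for all $i\in I$ and all $t$. Then, for any positive $\frac13$-Lipschitz function $h$ on $[0,V]$,
$$\Gamma_I\le C\Big\{\varrho\int_0^V\frac{dt}{h(t)}+\Omega^2V+\sum_Ia_ih(g_i^\circ)^2\Big\}. \tag{17}$$

*Proof.* The weighted residuals of the unclipped isotonic fit sum to at most zero over each terminal segment, and to zero over $U_t$. These are its optimality conditions (Robertson, Wright and Dykstra, 1988). Hence
$$c(U)-c(U_t)\ge\sum_{U\triangle U_t}a_i|t-g_i^*|. \tag{18}$$
For nondecreasing $g\in[0,V]^p$ we have $Q_y(g)=2\int_0^Vc(\{g>t\})\,dt$. Integrating (18) therefore gives
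$$Q_y(g^\circ)-Q_y(g^*)\ge\sum_ia_i(g_i^\circ-g_i^*)^2. \tag{19}$$

Any set $E\subset[0,\infty)$ satisfies $2\int_Et\,dt\ge|E|^2$. Thus $a_i\hat g_i^2-2b_i\hat g_i\le2\int_0^Vc_i\mathbf 1\{i\in\hat U\}\,dt$. Put $c_i^0=2(1-\epsilon_i)c_i$ and $c_i^1=2\epsilon_i\hat c_i$. Conditioning on the coins and the training half, and using symmetry between the halves,
$$R(\tilde\theta,\theta)\le p+2\int_0^p\!\int_0^V\mathbb E\,c^0(\hat U)\,dt\,dy .$$

By definition, $c^1(\hat U)\le c^1(U_t)$. Also $c^0-2c^1=\xi-c-2(\mathbb E\hat c-c)$. By (14) and (18),
$$c^0(\hat U)-c^0(U_t)\le\xi(\hat U)-\xi(U_t)-\sum_{\hat U\triangle U_t}a_i|t-g_i^*|+C\sqrt L\,p^{-3}.$$
Now use $\mathbb Ec^0(U_t)=c(U_t)$, (19) and $\int_0^pV\le CL^2$. Splitting the sum over the partition proves (15).

As $U$ moves away from $U_t$ in either direction, the noise in $\Gamma_I$ is a random walk. Doob's inequality gives (16).

For (17), replace $h$ by $\min\{h,\varrho/(C\Omega^2)\}$. This accounts for the term $\Omega^2V$ and ensures $h|\xi_i|\le\varrho$. Then $\mathbb E\exp\{(h/\varrho)(\pm\xi_i-ha_i)\}\le1$, with $h=h(t)$. By the maximal inequality for nonnegative supermartingales, each of the two walks with steps $\pm\xi_i-ha_i$ has expected maximum at most $\varrho/h$. So the expectation in $\Gamma_I$ is at most
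$$\frac{2\varrho}{h(t)}+\sum_Ia_i\{h(t)-|t-g_i^*|\}_+ .$$
By the Lipschitz condition,
$$2\int_0^V\{h(t)-|t-g_i^*|\}_+\,dt\le3h(g_i^*)^2\le6h(g_i^\circ)^2+\tfrac23(g_i^\circ-g_i^*)^2 .$$
The last term is absorbed by the negative term in $\Gamma_I$. ∎

### Proof of part (a)

Here $\Omega=4\sqrt L$. Partition the indices into $I_m=\{i:m\le z_i<m+1\}$ for $m\ge0$. By (14), we may take $\varrho_m=CL^{3/2}e^{m^2/16}$ on $I_m$. By (13), Cauchy–Schwarz and the normal tail bound,
$$\int\sum_{I_m}a_i\{1+(yg_i^\circ)^2\}^2\,dy\le Cp_m,\qquad p_m=pe^{-m^2/4}.$$
Put $\varepsilon=(\varrho_mL/p_m)^{1/3}$ and $A=L/\varepsilon$.

For $y\le A$, use (17) with $h(t)=\varepsilon+\min(t/6,\,\varepsilon y^2t^2)$. This function is $\frac13$-Lipschitz, and
$$\int_0^V\frac{dt}h\le6\log\Big(1+\frac Ay\Big)+\frac1\varepsilon\min\Big(y,\frac\pi{2y}\Big).$$
Also $\Omega^2V\le C\varrho_m$. Integrating over $y\le\min(A,p)$ gives at most $C(\varrho_mL/\varepsilon+p_m\varepsilon^2)$.

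For $y>A$, (16) and Cauchy–Schwarz give at most $CL(\varrho_mp_m/A)^{1/2}$.

Each of these terms has order
$$(\varrho_mL)^{2/3}p_m^{1/3}\le Cp^{1/3}L^{5/3}e^{-m^2/24}.$$
Sum over $m$ and apply (15). ∎

### Proof of part (b)

Here $\Omega=L$. By (14) and (16), the indices with $z_i>\sqrt L$ contribute at most $C$ to (15).

On the others, take $\varrho=CL^3$ and the $\frac13$-Lipschitz function
$$h(t)=p^{-1}+\min\big\{(y-t)/3,\ \varepsilon\sqrt{1-t/y}\big\}.$$
Since $1/h$ is increasing,
$$\int_0^V\frac{dt}h\le\frac Vy\int_0^y\frac{dt}h\le\frac{CLV}y+\frac{2V}\varepsilon .$$
We have $\int_0^pV/y\le2\sqrt L$ and $\int_0^pV\le CL^2$. By (13), (15) and (17), the regret is at most
$$C\{L^{9/2}+L^5/\varepsilon+\varepsilon^2(R^\circ+1)\}.$$
Choose $\varepsilon^3=L^5/(R^\circ+1)$. ∎

### Proof of part (c)

We construct product priors whose posterior means lie in $\mathcal W$. Under such a prior, $\mathbb ER^\circ(\theta)$ is at most the Bayes risk. It therefore suffices to apply Lemma 11. Perturbing a smooth prior at high frequency is a familiar device for a single prior (Polyanskiy and Wu, 2021). Here the perturbations must also preserve both monotonicity constraints.

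**Step 1: Blocks and densities.** Put $T^2=(\log p)/50$. Use the $J\asymp\log p$ dyadic scales $A\in[2,p^{1/50}]$ in decreasing order, and let $n=\lfloor p/J\rfloor$. At scale $A$, form $B=\lfloor n^{1/3}/(AT)\rfloor$ consecutive blocks of length $\lfloor n/B\rfloor$. Unused coordinates go at the end and have $\theta_i=0$.

Block $b$ at scale $A$ has variance parameter $v=A^2(2-b/B)$. Put $\varepsilon=c_0/(BAT)\asymp c_0n^{-1/3}$, with $c_0$ small.

Let $\psi$ be the characteristic function of a fixed smooth even density supported in $(-1,1)$. It is a Schwartz function, and $|\psi'|\ge c$ on $[1/2,1]$. Each block has one bit $\omega_r$ for each integer $r\in[AT,2AT]$. Define
$$\psi_r(y)=\psi(Ty-r)+\psi(Ty+r),\qquad q=\varepsilon\sum_r\omega_r\psi_r,\qquad f\propto\varphi_v(1+q)+\varphi_{2v}.$$

**Step 2: These are marginal densities.** Let $\theta\sim N(0,v-1)$ and $\tau=1-1/v\ge1/2$. Then
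$$\mathbb E[\cos(\nu\theta/\tau)\mid Y=y]=e^{-\nu^2/(2\tau)}\cos\nu y .$$
Each $\psi_r$ is a signed mixture, of total mass at most two, of cosines with frequency at most $T$. Hence $\varphi_vq=(\varphi_{v-1}\tilde q)*\varphi$ for an even function $\tilde q$ with
$$|\tilde q|\le2\varepsilon(AT+1)e^{T^2}=o(1).$$
So $f$ is the marginal of the prior proportional to $\varphi_{v-1}(1+\tilde q)+\varphi_{2v-1}$.

**Step 3: Monotonicity in $y$.** We have $\|q^{(j)}\|_\infty\le C\varepsilon T^j$ for $j\le4$. The decay of $\psi''$ also gives $|q''|\le C\varepsilon T/A$ on $[0,A/2]$. Since $q$ is even, it follows that for all $y>0$,
$$|q'(y)/y|\le C\varepsilon T/A,\qquad|y^{-1}(q'(y)/y)'|\le\|q^{(4)}\|_\infty .$$
Write $q(y)=P(x)$ with $x=y^2/(4v)$. Then $|P|+|P'|\le Cc_0/B=o(1)$ and $|P''|\le Cv^2\varepsilon T^4=o(1)$.

By Tweedie's formula, the posterior mean is $(1-\kappa)y$, where
$$2v\kappa=1+\frac{1+P-P'}{1+P+e^x/\sqrt2}.$$
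The logarithmic derivative of the fraction in $x$ is at most $-1/(1+\sqrt2)+o(1)$. So $\kappa$ decreases in $y$, and it lies in $(0,1)$.

**Step 4: Monotonicity in $i$.** Let $\kappa_v^0$ be the value of $\kappa$ when $q=0$. Then $|\kappa-\kappa_v^0|\le Cc_0/(Bv)$. At fixed $y$,
$$\partial_v\kappa_v^0\le-\frac{1-\sqrt2\,xe^{-x}}{2v^2}\le-\frac1{5v^2}.$$
Consider consecutive blocks with parameters $v>v'$. Within a scale, $\kappa_{v'}^0-\kappa_v^0\ge1/(10Bv')$. Between scales, the gap is at least $1/(10v')$. For small $c_0$, these gaps exceed the perturbations. Every posterior mean in the family therefore lies in $\mathcal W$.

**Step 5: One bit.** Turning on bit $r$ multiplies the unnormalized density by $1+\varepsilon\pi\psi_r$, where $\pi=(1+q+e^x/\sqrt2)^{-1}$. Since $f\le C/A$ and $\int\psi_r^2\le C/T$,
$$\chi^2(f^1\|f^0)\le C\varepsilon^2/(AT).$$

The intervals $J_r=\{y:Ty-r\in[1/2,1]\}$ are disjoint and lie in $[A,3A]$. On $J_r$, for large $p$,
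$$\pi\ge c,\qquad|\pi'|\le C,\qquad|\psi_r'|\ge cT,\qquad\min(f^0,f^1)\ge c/A .$$
Hence $|\delta^1-\delta^0|=|\{\log(1+\varepsilon\pi\psi_r)\}'|\ge c\varepsilon T$ there. The separation per coordinate is at least $cT^2\varepsilon^2/(AT)$.

Finally, $\lfloor n/B\rfloor\varepsilon^2/(AT)\asymp c_0^2$. For a small fixed $c_0$, Lemma 11 applies with $\gamma\ge cT^2$. Each scale carries at least $cBAT\ge cn^{1/3}$ bits. The regret is therefore at least
$$cJT^2(p/J)^{1/3}\ge c\,p^{1/3}(\log p)^{5/3}.\qquad∎$$
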